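\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Deflation for Nonsmooth Minimizations:\\
Accelerating SGD by Exploiting the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

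\begin{document}
\maketitle

\begin{abstract}
We study the stochastic minimization of nonsmooth convex losses that depend on the data through a random linear operator. Ouyang and Gray (2012) bounded the error due to nonsmoothness by $O(1/t)$, and left an $O(1/t^2)$ bound under strong convexity for future work. We go beyond both rates with an algorithm called \textsf{D}eflated \textsf{N}onsmooth \textsf{SGD} (\textsf{DNSGD}). Under a uniform noise bound, and with $O(t)$ matrix-vector products in expectation, its error due to nonsmoothness is $O(\bar s_t/t)$, or $O(\bar s_t^2/t^2)$ with strong convexity. Here $\bar s_t$ is the expected \emph{$t$-th singular value} of the operator. The smooth and stochastic terms keep their optimal rates, and the new term is optimal for every spectrum among deterministic algorithms. With a bounded Frobenius norm the two rates are $t^{-3/2}$ and $t^{-3}$. For SVMs and robust regression with minibatches of size $b$ we remove the uniform noise assumption and obtain the rate $\tilde O(1/t^3+1/(bt))$.
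\end{abstract}

\section{Introduction}\label{sec:intro}
The hinge loss, the absolute loss and many structured penalties are maxima of functions that are affine in $A\x$, where the matrix $A$ holds the data. \citet{nes05} showed that this structure permits faster minimization than subgradient descent. \citet{og12} carried his smoothing method over to a random operator $A_\xi$. In the notation of Sec.~\ref{sec:setting}, their algorithm \textsf{ANSGD} has expected error of order
\begin{equation}\label{eq:og}
\frac{L_gD^2}{t^2}+\frac{\E\|A_\xi\|^2D^2/\zeta+D_\cU}{t}+\frac{\sigma D}{\sqrt t}
\qquad\text{and}\qquad
O\Big(\frac1{t^2}\Big)+\frac{D_\cU}{t}+\frac{\sigma^2}{\mu t}
\end{equation}
for convex and $\mu$-strongly convex problems respectively. The middle terms are the price of nonsmoothness. They dominate when the noise is small, and so they limit the benefit of minibatches.

For stochastic saddle-point problems, \citet{clo14} obtained a nonsmooth term of order $\|A\|/t$. With strong convexity, restarting with a shrinking smoothness parameter \citep{gl13,ah16} gives $\|A\|^2/(\mu t^2)$, and we regard this rate as known. Neither can be improved as a function of the operator norm \citep{ox21}; see \citet{xd26} for $\ell_1$ regression.

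Faster rates are known when exact products with the whole matrix are available and its singular values decay. For quadratics this is a classical property of conjugate gradients \citep{al86}, and \citet{liu23} treat quadratics and functions with Lipschitz Hessians. For Euclidean matrix games, \citet{jksw25} use $\tilde O((\|A\|_F/\epsilon)^{2/3})$ products. The closest work to ours is \citet[Theorem 1.5]{kos25}, who solve Euclidean composite games deterministically with $O((\|A\|_{S_p}/\epsilon)^{p/(p+1)})$ products, for any Schatten norm with $p\ge1$. \citet{kos26} reach $\tilde O(\epsilon^{-2/3})$ for games on the simplex. These methods learn a low-rank part of one fixed matrix. In the stochastic setting each sample brings a different matrix, and learning every one of them would multiply the cost of deflation by the number of samples.

In this paper we show that the two costs only add. Our results are as follows.
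\begin{itemize}
\item \textsf{DNSGD} replaces the operator norm by the $t$-th singular value, at no cost in the other terms and with no logarithmic factor (Thm.~\ref{thm:convex} and \ref{thm:strong}).
\item This dependence is optimal for every sequence of singular values, among deterministic algorithms (Thm.~\ref{thm:lower}).
\item For the hinge and absolute losses, a variant keeps the statistical rate for $N$ examples with $\tilde O(N^{1/3})$ minibatch products, where operator-norm bounds need $N^{1/2}$ (Thm.~\ref{thm:batch}).
\end{itemize}
We know of no earlier bound of this kind for sampled operators. Without noise, Thm.~\ref{thm:convex} gives the Schatten bounds above for the primal problem, extends them to $0<p<1$, and gives $O(\log(1/\epsilon))$ products when the singular values decay geometrically. In that special case one could also deflate by randomized block Krylov iteration \citep{mm15}, paying a logarithm of the dimension.

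\subsection{The Composite Setting}\label{sec:setting}
All vector norms are Euclidean. We minimize $\Phi=f+g$ over $\mathbb R^d$, and assume that a minimizer $\x^*$ exists. The nonsmooth part $f(\x)=\E_\xi f(\x,\xi)$ is finite, and
\[
f(\x,\xi)=\max_{\bu\in\cU}\big[\ip{A_\xi\x}{\bu}-Q_\xi(\bu)\big],
\]
where $\cU\subset\mathbb R^m$ is compact and convex, $Q_\xi$ is continuous and convex, and $\E\|A_\xi\|^2<\infty$. The function $g$ is $L_g$-smooth and $\mu$-strongly convex, with $\mu\ge0$, and $\nabla g(\x,\xi)$ is an unbiased estimate of its gradient. Let $\omega\ge0$ be continuous and $\zeta$-strongly convex on $\cU$. Put $D_\cU=\max_\cU\omega>0$, $\rho=\sqrt{D_\cU/\zeta}$, and for $\gamma>0$,
\[
\hat f(\x,\xi,\gamma)=\max_{\bu\in\cU}\big[\ip{A_\xi\x}{\bu}-Q_\xi(\bu)-\gamma\omega(\bu)\big].
\]
We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, padded with zeros, and $\bar s_t=\E s_t(A_\xi)$.

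To measure the noise, let
\[
\delta(\xi)=\sup_{\x,\gamma}\big\|\nabla\hat f(\x,\xi,\gamma)-\E_{\xi'}\nabla\hat f(\x,\xi',\gamma)\big\|,
\qquad
\sigma_g^2=\sup_\x\E\|\nabla g(\x,\xi)-\nabla g(\x)\|^2 .
\]
In Sec.~\ref{sec:approach} and \ref{sec:analysis} we assume that a number $\sigma>0$ is given with
\begin{equation}\label{eq:noise}
\E\,\delta(\xi)^2+\sigma_g^2\le\sigma^2 .
\end{equation}
For $f$ this is stronger than a pointwise variance bound. The constant in (\ref{eq:og}) also has a maximum inside the expectation: it is the expected maximum of the squared noise over all iterations. If $g$ is exact and that quantity is at most $\sigma^2$ for every sequence of points and smoothness parameters, then $\delta(\xi)\le\sigma$ almost surely, so (\ref{eq:noise}) holds. To see this, let the sequence visit each member of a countable dense set of pairs $(\x,\gamma)$ infinitely often.

A \emph{query} is one product $A_\xi\x$, one product $A_\xi^T\bu$, or one evaluation of $\nabla g(\x,\xi)$, with a new or a stored sample. The function $Q_\xi$ is known once $\xi$ is drawn. As in \citet{kos25}, we count queries and not arithmetic. An iteration of \textsf{ANSGD} makes three queries. An iteration of \textsf{DNSGD} makes at most seven, and also solves a convex problem on a stored subspace.

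Sec.~\ref{sec:approach} presents the algorithm, Sec.~\ref{sec:analysis} its rates and the lower bound, and Sec.~\ref{sec:examples} the results for minibatches. Proofs are collected in the appendix.

\section{Approach}\label{sec:approach}
\subsection{Stochastic Deflation Method}
Our starting point is Theorem 1 of \citet{nes05}, applied to the identity operator and then composed with $A_\xi$.
\begin{lemma}[\citealp{nes05}]\label{lm:smooth}
The function $\hat f(\cdot,\xi,\gamma)$ is convex and differentiable, and lies between $f(\cdot,\xi)-\gamma D_\cU$ and $f(\cdot,\xi)$. Its gradient is $A_\xi^T\bu$, where $\bu$ is the maximizer, and for all $\x,\w$,
\[
\hat f(\x+\w,\xi,\gamma)\le\hat f(\x,\xi,\gamma)+\ip{\nabla\hat f(\x,\xi,\gamma)}{\w}+\frac{\|A_\xi\w\|^2}{2\gamma\zeta}.
\]
\end{lemma}
We draw one sample $\xi_0$, the \emph{anchor}, and keep it for the whole run. With $\gamma$ understood, write
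\[
A=A_{\xi_0},\qquad \delta_0=\delta(\xi_0),\qquad \hat f_0=\hat f(\cdot,\xi_0,\gamma),\qquad \hat f=\E_\xi\hat f(\cdot,\xi,\gamma).
\]
One product with $A$ certifies that the expected loss is nearly smooth in a given direction.
\begin{lemma}\label{lm:transfer}
For all $\x,\w$,\quad
$\displaystyle \hat f(\x+\w)\le\hat f(\x)+\ip{\nabla\hat f(\x)}{\w}+\frac{\|A\w\|^2}{2\gamma\zeta}+2\delta_0\|\w\|$.
\end{lemma}
If $\|A\w\|$ is too large, we put $\w$ into a subspace $\cV$ on which $A$ is stored explicitly. We put $A^TA\w$ into $\cV$ as well. This second vector lets a single singular value control the number of such events.
\begin{lemma}\label{lm:count}
Let $\q_1,\q_2,\ldots$ be unit vectors such that $\q_j$ is orthogonal to $\q_i$ and to $A^TA\q_i$ whenever $i<j$. For every integer $k\ge0$, at most $k$ of them satisfy $\|A\q_j\|>s_{k+1}(A)$.
\end{lemma}

\subsection{Deflated Nonsmooth SGD (\textsf{DNSGD})}
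Alg.~\ref{alg:main} takes an implicit step along $\cV$ and an explicit step along $\cV^\perp$. Throughout, $P$ is the orthogonal projection onto $\cV$. The anchor determines these two steps, while the sequence $\bv$ is updated with a new sample. The bias of the anchor therefore enters the analysis only through its square, as a variance would.

\begin{algorithm}[ht]
\caption{\textsf{Deflated Nonsmooth Stochastic Gradient Descent (DNSGD)}}\label{alg:main}
\begin{algorithmic}
\STATE INPUT: point $\x$, accuracy $\epsilon>0$, total weight $B>0$, anchor $\xi_0$, subspace $\cV$;
\STATE OUTPUT: the final $\x$ and $\cV$;
\STATE 0. $\bv\leftarrow\x$,\ \ $W\leftarrow0$,\ \ $j\leftarrow1$,\ \ $\gamma\leftarrow\epsilon/(4D_\cU)$,\ \ $\theta\leftarrow\sqrt{\gamma\zeta/B}$,\ \ $\bar a\leftarrow\epsilon/(96\sigma^2)$
\WHILE{$W<B$}
\STATE 1. $L\leftarrow L_g+j^2/B$;\ \ $a\leftarrow$ the largest number with $a\le\min\{\bar a,B-W\}$ and $2La^2\le W+a$
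\STATE 2. $\eta\leftarrow a^2/(W+a)$,\ \ $\y\leftarrow(W\x+a\bv)/(W+a)$
\STATE 3. Draw $\xi'$;\ \ $\bc\leftarrow\nabla g(\y,\xi')$
\STATE 4. Find $\p\in\y+\cV$ with $\|P(\nabla\hat f_0(\p)+\bc)+(\p-\y)/\eta\|\le\sigma$
\STATE 5. $\w\leftarrow(I-P)(\nabla\hat f_0(\p)+\bc)$
\IF{$\|A\w\|>j\theta\|\w\|$}
\STATE 6. (\emph{deflation})\ \ $\cV\leftarrow\cV+\mathrm{span}\{\w,A^TA\w\}$,\ \ $j\leftarrow j+1$
\ELSE
\STATE 7. (\emph{descent})\ \ Draw $\xi''$;\ \ $\bG\leftarrow\nabla\hat f(\p,\xi'',\gamma)+\nabla g(\y,\xi'')$
\STATE 8. $\x\leftarrow\p-\eta\w$,\ \ $\bv\leftarrow\bv-a\bG$,\ \ $W\leftarrow W+a$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We store an orthonormal basis of $\cV$ and its image under $A$. Line 4 asks for an approximate minimizer over $\y+\cV$ of the smooth, strongly convex function $\hat f_0(\p)+\ip{\bc}{\p}+\|\p-\y\|^2/(2\eta)$. Once $A\y$ has been queried, gradient descent finds one in finitely many steps with no further query. Lines 3--5 and the test use four queries. A deflation uses two more, and a descent three more.

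The outer structure is that of the accelerated proximal extragradient method of \citet{ms13}. Testing an optimistic smoothness constant, and learning a piece of the matrix when the test fails, is the ``smooth-until-proven-guilty'' principle as used by \citet{kos25}. Using a fixed subsample as a model of the objective is known as statistical preconditioning \citep{ssz14,hen20}.

\section{Convergence Analysis}\label{sec:analysis}
Table~\ref{tab:notation} lists the quantities attached to one iteration.
\begin{table}[ht]\caption{Notation for the analysis.}\label{tab:notation}
\centering\medskip
\begin{tabular}{c|c}\hline
Symbol & Meaning\\ \hline\hline
$F$ & $\hat f+g$\\
$\ell(\z)$ & $\hat f(\p)+\ip{\nabla\hat f(\p)}{\z-\p}+g(\y)+\ip{\nabla g(\y)}{\z-\y}$\\
$\bar\bG$ & $\nabla\hat f(\p)+\nabla g(\y)$\\
$\Psi$ & $W[F(\x)-F(\x^*)]+\frac12\|\bv-\x^*\|^2$\\ \hline
\end{tabular}
\end{table}
All our upper bounds rest on the following estimate of the change in $\Psi$.
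\begin{lemma}\label{lm:main}
Fix $\x,\bv,\p$, $W\ge0$ and $a>0$, and define $\eta,\y$ by Line 2. Let $\bG,\h$ be square-integrable random vectors, possibly dependent, with $\E\bG=\bar\bG$. Let $\Psi^+$ be the value of $\Psi$ at $\x^+=\y-\eta\h$, $\bv^+=\bv-a\bG$, $W^+=W+a$. Then
\[
\E\Psi^+\le\Psi+\frac{a^2}{2}\,\E\Big[\|\bG-\bar\bG\|^2+\|\h-\bar\bG\|^2-\|\h\|^2+\frac2\eta\big(F(\x^+)-\ell(\x^+)\big)\Big].
\]
\end{lemma}

\subsection{How to Choose the Threshold $j\theta$}
A low threshold allows long steps but causes many deflations. Raising it by $\theta$ after each deflation balances the two costs without any knowledge of the spectrum.
\begin{lemma}\label{lm:stage}
Consider a call of Alg.~\ref{alg:main} whose inputs $\x_{\rm in}$ and $\cV$ may depend on the anchor and on earlier samples.
\begin{enumerate}
\item[(a)] If it makes $K$ deflations, then it makes at most $4(K+1)+3\sqrt{L_gB}+96\sigma^2B/\epsilon$ iterations.
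\item[(b)] Its output satisfies $\E\Phi(\x_{\rm out})-\Phi(\x^*)\le\E\|\x_{\rm in}-\x^*\|^2/(2B)+\epsilon/2$.
\item[(c)] Suppose that successive calls with accuracies $\epsilon_1,\ldots,\epsilon_S$ share $B$ and the anchor, and that each passes $\cV$ to the next. For every integer $k\ge0$, together they make at most $k+2\rho\,s_{k+1}(A)\sum_i\sqrt{B/\epsilon_i}$ deflations.
\end{enumerate}
\end{lemma}

\subsection{Spectral Rates for Composite Minimizations when $\mu=0$}
\begin{theorem}\label{thm:convex}
Let $\|\x_0-\x^*\|\le D$. Run Alg.~\ref{alg:main} from $\x_0$ with $B=D^2/\epsilon$ and $\cV=\{0\}$. Its output $\x$ satisfies $\E\Phi(\x)-\Phi(\x^*)\le\epsilon$, and the number of iterations is at most
\begin{equation}\label{eq:convex}
4+3\sqrt{\frac{L_gD^2}{\epsilon}}+4\min_{k\ge0}\Big\{k+\frac{2\rho D\,s_{k+1}(A_{\xi_0})}{\epsilon}\Big\}+\frac{96\sigma^2D^2}{\epsilon^2}.
\end{equation}
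In particular, for every integer $t\ge1$, a suitable $\epsilon$ gives
\begin{equation}\label{eq:convexrate}
\E\Phi(\x)-\Phi(\x^*)\le\frac{L_gD^2}{t^2}+\frac{\rho D\,\bar s_t}{t}+\frac{\sigma D}{\sqrt t}
\end{equation}
with $O(t)$ queries in expectation. The constant in $O(t)$ is absolute.
\end{theorem}
Since $2\rho D\bar s_t\le\E\|A_\xi\|^2D^2/\zeta+D_\cU$, the nonsmooth term is never worse in order than that of (\ref{eq:og}). If $\E\|A_\xi\|_F^2\le R^2$, then $\bar s_t\le R/\sqrt t$ and the term is at most $\rho DR/t^{3/2}$. Also, $D$ here bounds only the initial distance, whereas in (\ref{eq:og}) it must bound the mean-square distance at every iteration.

\subsection{Spectral Rates for Strongly Convex Minimizations}
When $\mu>0$ we restart, keeping the anchor and the subspace. The large singular values are then paid for only once.
\begin{theorem}\label{thm:strong}
Let $\Phi(\x_0)-\Phi(\x^*)\le\Delta$, $0<\epsilon<\Delta$ and $S=\lceil\log_2(\Delta/\epsilon)\rceil$. Starting from $\x_0$ and $\cV=\{0\}$, call Alg.~\ref{alg:main} for $i=1,\ldots,S$ with $B=4/\mu$ and accuracy $\epsilon_i=2^{S-i}\epsilon$, using one anchor and passing on $\x$ and $\cV$. The last output satisfies $\E\Phi(\x)-\Phi(\x^*)\le\epsilon$, and the total number of iterations is at most
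\begin{equation}\label{eq:strong}
10S\sqrt{\frac{L_g}{\mu}}+4\min_{k\ge0}\Big\{k+\frac{14\rho\,s_{k+1}(A_{\xi_0})}{\sqrt{\mu\epsilon}}\Big\}+\frac{768\sigma^2}{\mu\epsilon}.
\end{equation}
In particular, for every integer $t\ge1$, $O(t)$ queries in expectation suffice for
\begin{equation}\label{eq:strongrate}
\E\Phi(\x)-\Phi(\x^*)\le2^{1-t\sqrt{\mu/L_g}}\Delta+\frac{\rho^2\,\bar s_t^2}{\mu t^2}+\frac{\sigma^2}{\mu t}.
\end{equation}
\end{theorem}
The term $D_\cU/t$ of (\ref{eq:og}) has disappeared. If $\E\|A_\xi\|_F^2\le R^2$, the nonsmooth term is at most $\rho^2R^2/(\mu t^3)$.

\subsection{A Matching Lower Bound}
The first and last terms of (\ref{eq:convexrate}) and (\ref{eq:strongrate}) are the classical optimal rates of smooth and of stochastic minimization \citep{nes04,aga12}. The middle terms are needed even on noise-free problems, where \textsf{DNSGD} is deterministic.
\begin{theorem}\label{thm:lower}
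Fix $s_1\ge s_2\ge\cdots\ge0$, an integer $t\ge1$ and $\zeta,D_\cU,D,\mu>0$, and let $d=m=2t$. For every deterministic algorithm that makes fewer than $t$ queries, there are noise-free problems with $s_j(A)\le s_j$ for all $j$ on which its output $\x$ satisfies, respectively,
\begin{enumerate}
\item[(a)] $\Phi(\x)-\Phi(\x^*)\ge\rho Ds_t/(\sqrt2\,t)$, with $g=0$ and $\|\x^*\|\le D$;
\item[(b)] $\Phi(\x)-\Phi(\x^*)\ge\rho^2s_t^2/(4\mu t^2)$, with $g=\frac\mu2\|\cdot\|^2$.
\end{enumerate}
\end{theorem}
The proof is the resisting-oracle argument of \citet{nem92} and \citet{ox21}, carried out with a matrix of rank at most $t$.

\section{Examples}\label{sec:examples}
\subsection{Hinge Loss and Absolute Loss}
Both examples of \citet{og12} have the form $\max_{u\in\mathcal I}u(\ip{\z}{\x}-l)$ for a random pair $(\z,l)$. For robust regression, $\mathcal I=[-1,1]$, $\z$ is the feature vector and $l$ is the response. For SVMs, $\mathcal I=[0,1]$, $l=-1$, and $\z$ is the feature vector times minus the label. We assume $\|\z\|\le R$.

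Let $\xi$ be a minibatch of $b$ independent pairs. Then $A_\xi$ has rows $\z_i^T/\sqrt b$ and $\cU=\mathcal I^b/\sqrt b$. With $\omega=\frac12\|\cdot\|^2$ we get $\zeta=1$, $D_\cU=1/2$, $\|A_\xi\|_F\le R$, and
\begin{equation}\label{eq:clip}
\nabla\hat f(\x,\xi,\gamma)=\frac1b\sum_{i=1}^b\mathrm{clip}\Big(\frac{\ip{\z_i}{\x}-l_i}{\gamma}\Big)\z_i ,
\end{equation}
where $\mathrm{clip}$ is the projection onto $\mathcal I$.

\subsection{Minibatches without the Uniform Noise Bound}
The variance of (\ref{eq:clip}) at each point is at most $R^2/b$, but in high dimension $\E\delta(\xi)^2$ can be much larger. The next theorem obtains the rates $t^{-3/2}$ and $t^{-3}$ with $R^2/b$ in the role of $\sigma^2$. It does not assume (\ref{eq:noise}).
\begin{theorem}\label{thm:batch}
Consider either loss above, with exact gradients of $g$, any batch size $b\ge1$, and $D,\Delta$ as in Thm.~\ref{thm:convex} and \ref{thm:strong}. A randomized algorithm finds $\x$ with $\Phi(\x)-\Phi(\x^*)\le\epsilon$, with probability at least $3/4$, using
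\[
\tilde O\bigg(1+\sqrt{\frac{L_gD^2}{\epsilon}}+\Big(\frac{RD}{\epsilon}\Big)^{2/3}+\frac{R^2D^2}{b\epsilon^2}\bigg)
\quad\text{or, if $\mu>0$,}\quad
\tilde O\bigg(\sqrt{\frac{L_g}{\mu}}+\Big(\frac{R^2}{\mu\epsilon}\Big)^{1/3}+\frac{R^2}{b\mu\epsilon}\bigg)
\]
queries. The hidden factors are polylogarithmic in the parameters and independent of $d$.
\end{theorem}
For an SVM with $g=\frac\lambda2\|\cdot\|^2$, put $N=R^2/(\lambda\epsilon)$, the usual sample size for SGD. With $b=\lceil N^{2/3}\rceil$ the algorithm makes $\tilde O(N^{1/3})$ products, which access $\tilde O(N)$ examples counted with repetition. Operator-norm bounds give $N^{1/2}$ products. The full-matrix methods of Sec.~\ref{sec:intro}, applied to $N$ examples, give $N^{1/3}$ products, but each is a pass over all the data, for a total of $N^{4/3}$ accesses.

The algorithm is Alg.~\ref{alg:batch} in Appendix~\ref{app:batch}. It takes the implicit step along $\cV$ on a new minibatch, in the spirit of minibatch-prox \citep{wws17}, and uses the anchor only as a preconditioner, in the iteration of \citet{ssz14}. That step is solved accurately and then perturbed slightly, so that the iterates are nearly independent of the anchor. This way of reusing a sample is due to \citet{jksw25}.

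\section{Conclusions and Future Work}
We have shown that the cost of nonsmoothness in stochastic composite minimization is governed by the $t$-th singular value of the sampled operator, and that it suffices to deflate a single sample.

Several questions remain. We do not know whether a pointwise variance bound can replace (\ref{eq:noise}) for general losses, as it does in Sec.~\ref{sec:examples}. Our lower bound covers deterministic algorithms only. Unlike \textsf{ANSGD}, our algorithms take the target accuracy as an input, store a subspace and solve problems on it. We have run no experiments, and whether the saving in queries gives a saving in running time is open.

\appendix
\section{Proof of Lemmas \ref{lm:transfer} and \ref{lm:count}}
\begin{proof}[Proof of Lemma \ref{lm:transfer}]
The function $\varphi=\hat f-\hat f_0$ has $\|\nabla\varphi\|\le\delta_0$ everywhere. Hence $\varphi(\x+\w)-\varphi(\x)-\ip{\nabla\varphi(\x)}{\w}\le2\delta_0\|\w\|$. Add this to the inequality of Lemma~\ref{lm:smooth} for $\xi_0$.
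\end{proof}
\begin{proof}[Proof of Lemma \ref{lm:count}]
The $\q_j$ are orthonormal and the $A\q_j$ are pairwise orthogonal. Suppose that $k+1$ of them satisfy the inequality. Every nonzero combination $\w=\sum_j\alpha_j\q_j$ of these has
\[
\|A\w\|^2=\sum_j\alpha_j^2\|A\q_j\|^2>s_{k+1}(A)^2\|\w\|^2 .
\]
But their span has dimension $k+1$, so it contains a nonzero $\w$ orthogonal to the top $k$ right singular vectors of $A$. That vector has $\|A\w\|\le s_{k+1}(A)\|\w\|$, a contradiction.
\end{proof}

\section{Proof of Lemma \ref{lm:main}}
\begin{proof}
We have $W^+=a^2/\eta$ and $W^+\x^+=W\x+a\bv-a^2\h$. The function $\ell$ is affine with slope $\bar\bG$, and $\ell\le F$ by convexity. Therefore
\begin{align*}
W^+\ell(\x^+)&=W\ell(\x)+a\ell(\x^*)+a\ip{\bar\bG}{\bv-\x^*}-a^2\ip{\bar\bG}{\h}\\
&\le WF(\x)+aF(\x^*)+a\ip{\bar\bG}{\bv-\x^*}-a^2\ip{\bar\bG}{\h}.
\end{align*}
Since $\E\bG=\bar\bG$,
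\[
\tfrac12\E\|\bv^+-\x^*\|^2=\tfrac12\|\bv-\x^*\|^2-a\ip{\bar\bG}{\bv-\x^*}+\tfrac{a^2}{2}\big(\|\bar\bG\|^2+\E\|\bG-\bar\bG\|^2\big).
\]
Take the expectation of the first display and add the second. Use $\|\bar\bG\|^2-2\ip{\bar\bG}{\h}=\|\h-\bar\bG\|^2-\|\h\|^2$, and add $W^+\E[F(\x^+)-\ell(\x^+)]-W^+F(\x^*)$ to both sides.
\end{proof}

\section{Proof of Lemma \ref{lm:stage}}
\begin{proof}
(a) Each deflation enlarges $\cV$, so $K\le d$. In each descent one of the three constraints on $a$ in Line 1 is tight. The case $a=B-W$ occurs at most once. The case $a=\bar a$ occurs at most $B/\bar a=96\sigma^2B/\epsilon$ times. In the case $2La^2=W+a$,
\[
\sqrt{W+a}-\sqrt W\ge\frac{a}{2\sqrt{W+a}}=\frac1{\sqrt{8L}} .
\]
As $L\le L_g+(K+1)^2/B$, this case occurs at most $\sqrt{8(L_gB+(K+1)^2)}\le3\sqrt{L_gB}+3(K+1)$ times. Adding the $K$ deflations proves (a).

(b) Condition on the history up to and including $\xi'$, and suppose that the iteration is a descent. Put $\h=(\y-\p)/\eta+\w$, so that $\x^+=\p-\eta\w=\y-\eta\h$. The two summands of $\h$ are orthogonal, so $\|\w\|\le\|\h\|$. The test gives $\|A\w\|^2/(\gamma\zeta)\le j^2\|\w\|^2/B$. By Lemma~\ref{lm:transfer} at $\p$, the smoothness of $g$ at $\y$, and $L\eta\le1/2$,
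\[
\frac2\eta\big(F(\x^+)-\ell(\x^+)\big)\le L\eta\|\h\|^2+4\delta_0\|\h\|\le\|\h\|^2+8\delta_0^2 .
\]
Lines 4 and 5 give $\|\h-\nabla\hat f_0(\p)-\bc\|\le\sigma$. Hence
\[
\|\h-\bar\bG\|^2\le3\big(\sigma^2+\delta_0^2+\|\bc-\nabla g(\y)\|^2\big).
\]
The sample $\xi''$ is drawn after the test, so $\E\bG=\bar\bG$ and $\E\|\bG-\bar\bG\|^2\le2\sigma^2$. Lemma~\ref{lm:main} yields
\[
\E\Psi^+\le\Psi+\frac{a^2}{2}\big(5\sigma^2+11\delta_0^2+3\|\bc-\nabla g(\y)\|^2\big).
\]
This also holds for a deflation, which leaves $\Psi$ unchanged. Since $a$ and $\y$ are fixed before $\xi'$ is drawn, we may average over $\xi'$. Conditionally on the history at the start of any iteration,
\begin{equation}\label{eq:drift}
\E\Psi^+\le\Psi+\frac{a^2}{2}\big(5\sigma^2+11\delta_0^2+3\sigma_g^2\big).
\end{equation}

Next we bound $\sum a^2$ on every sample path. The descents contribute at most $\bar aB$. In the $j$-th deflation $2j^2a^2/B\le W+a\le B$, so $a\le\min\{\bar a,B/j\}$. The deflations thus contribute at most $\int_0^\infty\min\{\bar a,B/r\}^2\,dr=2\bar aB$.

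By (a) and $K\le d$, the number of iterations has a deterministic bound, so we may sum (\ref{eq:drift}) over the call. The factor in parentheses depends only on the anchor, and its mean is at most $16\sigma^2$ by (\ref{eq:noise}). Hence
\[
\E\Psi_{\rm out}\le\tfrac12\E\|\x_{\rm in}-\x^*\|^2+24\bar aB\sigma^2=\tfrac12\E\|\x_{\rm in}-\x^*\|^2+B\epsilon/4 .
\]
At the end $W=B$, and $\Phi-\epsilon/4\le F\le\Phi$ by Lemma~\ref{lm:smooth}. So $\Psi_{\rm out}\ge B[\Phi(\x_{\rm out})-\Phi(\x^*)-\epsilon/4]$, which proves (b).

(c) In a deflation, $\w$ is nonzero and orthogonal to the current $\cV$. The vectors $\q=\w/\|\w\|$ from all the calls therefore satisfy the hypothesis of Lemma~\ref{lm:count}, and at most $k$ of them have $\|A\q\|>s_{k+1}(A)$. Let $\theta_i$ be the value of $\theta$ in call $i$. If the $j$-th deflation of that call has $\|A\q\|\le s_{k+1}(A)$, then the test gives $j<s_{k+1}(A)/\theta_i$. So call $i$ has at most $s_{k+1}(A)/\theta_i$ deflations of this second kind, and $1/\theta_i=2\rho\sqrt{B/\epsilon_i}$.
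\end{proof}

\section{Proof of Theorem \ref{thm:convex}}
\begin{proof}
Lemma~\ref{lm:stage}(b) bounds the expected error by $D^2/(2B)+\epsilon/2=\epsilon$. Parts (a) and (c) give (\ref{eq:convex}). Now let $\epsilon$ be the right side of (\ref{eq:convexrate}) and take $k=t-1$. The expectation of (\ref{eq:convex}) is at most $4+3t+4(t-1+2t)+96t=111t$, and each iteration makes at most seven queries.
\end{proof}

\section{Proof of Theorem \ref{thm:strong}}
\begin{proof}
Let $\x_i$ be the output of call $i$, and let $\epsilon_0=2^S\epsilon\ge\Delta$. Suppose $\E\Phi(\x_{i-1})-\Phi(\x^*)\le\epsilon_{i-1}$, which is true for $i=1$. Strong convexity gives $\E\|\x_{i-1}-\x^*\|^2\le2\epsilon_{i-1}/\mu$. By Lemma~\ref{lm:stage}(b),
\[
\E\Phi(\x_i)-\Phi(\x^*)\le\epsilon_{i-1}/4+\epsilon_i/2=\epsilon_i .
\]
The error bound follows by induction. Summing Lemma~\ref{lm:stage}(a) over the calls and applying part (c) gives (\ref{eq:strong}), because
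\[
4+6\sqrt{L_g/\mu}\le10\sqrt{L_g/\mu},\qquad \sum_i\epsilon_i^{-1/2}\le3.5\,\epsilon^{-1/2},\qquad \sum_i\epsilon_i^{-1}\le2/\epsilon .
\]
Now let $\epsilon$ be the right side of (\ref{eq:strongrate}). If $\epsilon\ge\Delta$, return $\x_0$. Otherwise $S\le t\sqrt{\mu/L_g}$, and with $k=t-1$ the expectation of (\ref{eq:strong}) is at most $(10+60+768)t$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $\cU$ be the ball of radius $\sqrt2\rho$ and $\omega=\frac\zeta2\|\cdot\|^2$, so that $\max_\cU\omega=D_\cU$. Put $\alpha=D/\sqrt t$. For orthonormal families $\q_1,\ldots,\q_t$ and $\br_1,\ldots,\br_t$, with $\br_{t+1}=0$, define
\[
A=\frac{s_t}{2}\sum_{i=1}^t(\br_i-\br_{i+1})\q_i^T,\qquad \mathbf e=\frac{s_t\alpha}{2}\br_1,\qquad Q(\bu)=\ip{\mathbf e}{\bu}.
\]
Then $f(\x)=\sqrt2\rho\|A\x-\mathbf e\|$. The matrix has rank at most $t$ and norm at most $s_t$, so $s_j(A)\le s_j$ for all $j$. The point $\x^\circ=\alpha\sum_i\q_i$ has $\|\x^\circ\|=D$ and $f(\x^\circ)=0$.

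Fix $\br_1$ in advance, so that $Q$ and $g$ are known to the algorithm. Allow its $j$-th query, for $j<t$, to request both $A\x^j$ and $A^T\bu^j$. On receiving it, choose $\q_j$ orthogonal to $\q_1,\ldots,\q_{j-1},\x^1,\ldots,\x^j$, and $\br_{j+1}$ orthogonal to $\br_1,\ldots,\br_j,\bu^1,\ldots,\bu^j$. All later vectors will be orthogonal to this query, so both answers are already determined. Finally choose $\q_t$ orthogonal to the earlier $\q_i$, to all $\x^j$, and to the output $\x$. Dimension $2t$ leaves room for each choice.

Let $z_0=\alpha$ and $z_i=\ip{\q_i}{\x}$, so that $z_t=0$. Then $A\x-\mathbf e=\frac{s_t}2\sum_{i=1}^t(z_i-z_{i-1})\br_i$. The $t$ differences sum to $-\alpha$, so the Cauchy--Schwarz inequality gives
\[
f(\x)\ge\sqrt2\rho\cdot\frac{s_t}{2}\cdot\frac{\alpha}{\sqrt t}=\frac{\rho Ds_t}{\sqrt2\,t}.
\]
This proves (a), with $\x^*=\x^\circ$. For (b), use the construction with $D=\rho s_t/(\sqrt2\mu t)$. Then $\Phi(\x)\ge\mu D^2$ and $\Phi(\x^*)\le\Phi(\x^\circ)=\mu D^2/2$, so the error is at least $\mu D^2/2=\rho^2s_t^2/(4\mu t^2)$.
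\end{proof}

\section{Proof of Theorem \ref{thm:batch}}\label{app:batch}
We first state the algorithm and prove two auxiliary lemmas.

Put $\gamma=\epsilon/15$. For the first bound take $B=D^2/\gamma$ and $S=1$. For the second take $B=2/\mu$ and $S=\max\{1,\lceil\log_2(\Delta/\gamma)\rceil\}$. With a sufficiently large absolute constant $C\ge20$, set
\begin{gather*}
H=\frac{R^2B}{\gamma},\qquad \Lambda=\ln(3+b+S+H+L_gB),\qquad
n=\Big\lceil C\Big(1+\sqrt{L_gB}+H^{1/3}+\frac{H\Lambda^2}{b}\Big)\Big\rceil,\\
k=n\lceil\ln(100n)\rceil,\qquad \kappa=\frac{4H}{n^2},\qquad \beta=\frac1{125\,nSb},\\
\tau=\frac{R}{(1+\kappa)\sqrt{kb}},\qquad \nu=\beta\tau,\qquad J=\lceil\log_2(R/\nu)\rceil .
\end{gather*}
Let $\cV$ be the span of $k$ independent copies of $\z$. Each is read from a new batch by one product with a coordinate vector. Draw an independent anchor batch $\xi_0$ and store its products with an orthonormal basis of $\cV$. Then call Alg.~\ref{alg:batch} $S$ times in succession, starting from $\x_0$.

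Given $\y$ and $\eta$, put $\y'=\y-\eta P\nabla g(\y)$, and for $\p\in\y+\cV$ define
\[
\psi_\xi(\p)=P\nabla\hat f(\p,\xi,\gamma)+(\p-\y')/\eta,\qquad \psi(\p)=\E_\xi\psi_\xi(\p).
\]
These maps are gradients of $(1/\eta)$-strongly convex functions on $\y+\cV$, and hence bijections onto $\cV$. After one query for $A_{\xi_0}\y$, inverting $\psi_{\xi_0}$ is an explicit convex piecewise quadratic problem, which we solve exactly.

\begin{algorithm}[ht]
\caption{\textsf{Minibatch DNSGD}, one call}\label{alg:batch}
\begin{algorithmic}
\STATE INPUT: point $\x$;\quad OUTPUT: the final $\x$;
\STATE 0. $\bv\leftarrow\x$,\ \ $W\leftarrow0$
\FOR{$t=1,\ldots,n$}
\STATE 1. $a\leftarrow2tB/(n(n+1))$,\ \ $\eta\leftarrow a^2/(W+a)$,\ \ $\y\leftarrow(W\x+a\bv)/(W+a)$,\ \ $\p^0\leftarrow\y'$
\STATE 2. Draw $\xi'$; for $i=0,\ldots,J-1$, solve $\psi_{\xi_0}(\p^{i+1})=\psi_{\xi_0}(\p^i)-\psi_{\xi'}(\p^i)$
\STATE 3. $\p\leftarrow\p^J+\eta\tau\mathbf N$, where $\mathbf N$ is a new standard Gaussian vector in $\cV$
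\STATE 4. Draw $\xi''$;\ \ $\bG\leftarrow\nabla\hat f(\p,\xi'',\gamma)+\nabla g(\y)$
\STATE 5. $\x\leftarrow\p-\eta(I-P)\bG$,\ \ $\bv\leftarrow\bv-a\bG$,\ \ $W\leftarrow W+a$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The total number of queries is at most $2k+nS(2J+4)=O(nS\Lambda)$, as the theorem claims. In each call the weights satisfy
\begin{equation}\label{eq:weights}
\sum a=B,\qquad \sum a^2\le\frac{2B^2}{n},\qquad \eta=\frac{4tB}{(t+1)n(n+1)}\le\frac{4B}{n^2},\qquad \frac{\eta R^2}{\gamma}\le\kappa .
\end{equation}

The first lemma is a Nystr\"om bound of a known type \citep{rcr15}. We include a proof, which uses an expected-residual recursion similar to that of \citet{cetw22}.
\begin{lemma}\label{lm:nystrom}
With probability at least $0.99$ over $\cV$, every $\w\perp\cV$ satisfies $\E_\z\ip{\z}{\w}^2\le3R^2\|\w\|^2/n$.
\end{lemma}
\begin{proof}
Scale so that $R=1$, and let $\Sigma=\E\z\z^T$. Let $\Pi_j$ project onto the orthogonal complement of the first $j$ samples, and put $M_j=\Sigma^{1/2}\Pi_j\Sigma^{1/2}$. If $\z$ is the next sample, then $\|\Pi_j\z\|\le1$ gives $\Pi_{j+1}\preceq\Pi_j-\Pi_j\z\z^T\Pi_j$. Thus $0\preceq M_{j+1}\preceq M_j$ and $\E[M_{j+1}\mid\Pi_j]\preceq M_j-M_j^2$.

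For an integer $i\ge1$ we have $\tr M_{j+1}^i\le\tr(M_j^{i-1}M_{j+1})$. Indeed, if $\q$ is a unit eigenvector of $M_{j+1}$ with eigenvalue $\lambda$, then Jensen's inequality gives $\q^TM_j^{i-1}\q\ge(\q^TM_j\q)^{i-1}\ge\lambda^{i-1}$. Multiply by $\lambda$ and sum over an eigenbasis.

It follows that $T_{j,i}=\E\tr M_j^i$ satisfies $T_{j+1,i}\le T_{j,i}-T_{j,i+1}$, and in particular is nonincreasing in $j$. Summing over $(i-1)n\le j<in$ gives $nT_{in,i+1}\le T_{(i-1)n,i}$. Since $T_{0,1}\le1$, we obtain $T_{k,r+1}\le n^{-r}$ for $r=k/n$. By Markov's inequality, $\Pr(\|M_k\|>3/n)\le n3^{-r-1}\le0.01$. Finally, $\|M_k\|=\|\Pi_k\Sigma\Pi_k\|$.
\end{proof}

Fix $\cV$, $\y$ and $\eta$, and let $\mathcal B$ be the ball in $\y+\cV$ with center $\y'$ and radius $3\eta R$. Call a batch $\xi$ \emph{good} if for all $\p,\p'\in\mathcal B$,
\begin{equation}\label{eq:good}
\big\|[\psi_\xi(\p)-\psi_\xi(\p')]-[\psi(\p)-\psi(\p')]\big\|\le\tfrac15\|\psi(\p)-\psi(\p')\|+\nu .
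\end{equation}
By the triangle inequality, a good batch also satisfies
\begin{equation}\label{eq:good2}
\|\psi(\p)-\psi(\p')\|\le\tfrac54\big(\|\psi_\xi(\p)-\psi_\xi(\p')\|+\nu\big).
\end{equation}
\begin{lemma}\label{lm:good}
For fixed $\cV$, $\y$ and $\eta\le4B/n^2$, a random batch is good with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
We use Bernstein's inequality in Hilbert space, a consequence of \citet[Theorem 3.4]{pin94}. It states that the average of $b$ i.i.d.\ centered vectors, with norm at most $M$ and second moment at most $v$, has norm at least $s$ with probability at most $2\exp(-bs^2/(2v+2Ms/3))$.

Fix distinct $\p,\p'\in\mathcal B$ and let $r=\|\psi(\p)-\psi(\p')\|$. For one example $(\z,l)$, let $\chi$ be the difference of the clipped values in (\ref{eq:clip}) at $\p$ and $\p'$, and put $Z=\chi P\z$. The left side of (\ref{eq:good}) is the norm of an average of $b$ copies of $Z-\E Z$. Clipping is monotone and $1$-Lipschitz, and $\p-\p'\in\cV$. Hence
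\[
\gamma\chi^2\le\chi\ip{\z}{\p-\p'}=\ip{Z}{\p-\p'}.
\]
Moreover,
\[
r^2=\Big\|\E Z+\frac{\p-\p'}{\eta}\Big\|^2\ge\frac2\eta\ip{\E Z}{\p-\p'}+\frac{\|\p-\p'\|^2}{\eta^2},
\]
and both terms on the right are nonnegative. Therefore
\[
\|Z\|\le\frac{R^2}{\gamma}\|\p-\p'\|\le\kappa r,\qquad \E\|Z\|^2\le\frac{R^2}{\gamma}\ip{\E Z}{\p-\p'}\le\frac{\kappa r^2}{2}.
\]
Apply Bernstein's inequality with $M=2\kappa r$, $v=\kappa r^2/2$ and $s=r/5$. The left side of (\ref{eq:good}) exceeds $r/5$ with probability at most $2\exp(-b/(32\kappa))$.

The map $\psi$ is $(1+\kappa)/\eta$-Lipschitz and $\psi_\xi-\psi$ is $2\kappa/\eta$-Lipschitz. So (\ref{eq:good}) follows on all of $\mathcal B$ if it holds without $\nu$ on a net of radius $\eta\nu/(5(1+\kappa))$. There is such a net with at most $(1+30(1+\kappa)R/\nu)^k$ points. The failure probability is therefore at most
\[
2\big(1+30(1+\kappa)R/\nu\big)^{2k}\exp\big(-b/(32\kappa)\big).
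\]
Here $b/(32\kappa)=bn^2/(128H)\ge Cn\Lambda^2/128$. On the other hand, the logarithms of $n$, $k$, $1+\kappa$, $1/\beta$ and $R/\nu$ are all $O(\Lambda+\ln C)$, with absolute constants. Thus
\[
\ln(2/\beta)+2k\ln\big(1+30(1+\kappa)R/\nu\big)=O\big(n(\Lambda+\ln C)^2\big).
\]
As $\Lambda\ge1$, the failure probability is at most $\beta$ when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Condition on a subspace $\cV$ for which Lemma~\ref{lm:nystrom} holds. Define an \emph{ideal process} by replacing $\p^J$ in Line 3 of Alg.~\ref{alg:batch} with the exact zero $\p^\infty$ of $\psi_{\xi'}$. This process does not use the anchor.

\emph{Step 1: the ideal process has small residuals.}
Fix the state at the start of an iteration, and let $\bar\p$ be the zero of $\psi$. Since (\ref{eq:clip}) has norm at most $R$, both $\bar\p$ and $\p^\infty$ lie in $\mathcal B$. The point $\bar\p$ does not depend on $\xi'$, so $\E\|\psi_{\xi'}(\bar\p)\|^2\le R^2/b$. If $\xi'$ is good, (\ref{eq:good2}) gives $\|\psi(\p^\infty)\|\le\frac54(\|\psi_{\xi'}(\bar\p)\|+\nu)$. In all cases $\|\psi(\p^\infty)\|=\|(\psi-\psi_{\xi'})(\p^\infty)\|\le2R$. The Gaussian perturbation changes $\psi$ by at most $(1+\kappa)\tau\|\mathbf N\|$. By Minkowski's inequality and Lemma~\ref{lm:good},
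\begin{equation}\label{eq:residual}
\big(\E\|\psi(\p)\|^2\big)^{1/2}\le\frac54\Big(\frac R{\sqrt b}+\nu\Big)+2R\sqrt\beta+(1+\kappa)\tau\sqrt k\le\frac{5R}{2\sqrt b}.
\end{equation}

\emph{Step 2: the ideal process converges.}
Condition on $\p$, and apply Lemma~\ref{lm:main} with $\w=(I-P)\bG$ and $\h=(\y-\p)/\eta+\w$. Again $\|\w\|\le\|\h\|$. Lemma~\ref{lm:smooth} averaged over $\xi$, Lemma~\ref{lm:nystrom} and (\ref{eq:weights}) give
\[
\frac2\eta\big(F(\x^+)-\ell(\x^+)\big)\le\eta\Big(L_g+\frac{3R^2}{n\gamma}\Big)\|\h\|^2\le\Big(\frac{4L_gB}{n^2}+\frac{12H}{n^3}\Big)\|\h\|^2\le\|\h\|^2 .
\]
Also $\h-\bar\bG=-\psi(\p)+(I-P)(\bG-\bar\bG)$, an orthogonal sum, and $\E\|\bG-\bar\bG\|^2\le R^2/b$. Averaging over $\p$ and using (\ref{eq:residual}), we get $\E\Psi^+\le\Psi+5a^2R^2/b$. Sum over a call, and use (\ref{eq:weights}), $\Phi-\gamma/2\le F\le\Phi$ and $n\ge20H/b$:
\[
\E\Phi(\x_{\rm out})-\Phi(\x^*)\le\frac{\E\|\x_{\rm in}-\x^*\|^2}{2B}+\frac{10BR^2}{nb}+\frac\gamma2\le\frac{\E\|\x_{\rm in}-\x^*\|^2}{2B}+\gamma .
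\]
For $B=D^2/\gamma$ this is at most $3\gamma/2$. For $B=2/\mu$ it is at most half the previous expected error plus $\gamma$, so after $S$ calls it is at most $2^{-S}\Delta+2\gamma\le3\gamma$. In both cases Markov's inequality shows that the ideal output has error above $\epsilon=15\gamma$ with probability at most $1/5$.

\emph{Step 3: the inner loop is accurate.}
Fix a state, and suppose that $\xi_0$ and $\xi'$ are both good for it. Line 2 reads
\[
(\p^{i+1}-\y')/\eta=P\big[\nabla\hat f_0(\p^i)-\nabla\hat f_0(\p^{i+1})-\nabla\hat f(\p^i,\xi',\gamma)\big],
\]
so every $\p^i$ lies in $\mathcal B$. Line 2 also gives
\[
\psi_{\xi'}(\p^{i+1})=[\psi_{\xi'}(\p^{i+1})-\psi_{\xi'}(\p^i)]-[\psi_{\xi_0}(\p^{i+1})-\psi_{\xi_0}(\p^i)].
\]
Apply (\ref{eq:good}) to both batches, and then (\ref{eq:good2}) to $\xi_0$:
\[
\|\psi_{\xi'}(\p^{i+1})\|\le\tfrac25\|\psi(\p^{i+1})-\psi(\p^i)\|+2\nu\le\tfrac12\|\psi_{\xi'}(\p^i)\|+\tfrac52\nu .
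\]
Since $\|\psi_{\xi'}(\p^0)\|\le R$, we obtain $\|\psi_{\xi'}(\p^J)\|\le6\nu$. Strong convexity then gives $\|\p^J-\p^\infty\|\le6\eta\nu$. By Pinsker's inequality, the Gaussian laws of $\p$ in the actual and ideal iterations have total variation distance at most $6\eta\nu/(2\eta\tau)=3\beta$.

\emph{Step 4: the two processes are close.}
For a fixed anchor, both processes are Markov chains with $nS$ steps. Couple them optimally at each step until they first differ. The distance between their laws is then at most the sum, over the steps, of the expected distance between their transition kernels at the state of the \emph{ideal} process. That state is independent of the anchor. Hence, when we average over the anchor, Lemma~\ref{lm:good} applies to $\xi_0$ as well as to $\xi'$. By Step 3, each step contributes at most $2\beta+3\beta$. The laws of the two outputs are thus within total variation distance $5\beta nS\le0.04$.

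The total failure probability is at most $0.01+0.2+0.04=1/4$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2012)]{aga12}
A.~Agarwal, P.~Bartlett, P.~Ravikumar, and M.~Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Information Theory}, 58(5), 2012.

\bibitem[Allen-Zhu and Hazan(2016)]{ah16}
Z.~Allen-Zhu and E.~Hazan. Optimal black-box reductions between optimization objectives. In \emph{NIPS}, 2016.

\bibitem[Axelsson and Lindskog(1986)]{al86}
O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numerische Mathematik}, 48, 1986.

\bibitem[Chen et~al.(2022)]{cetw22}
Yifan Chen, E.~Epperly, J.~Tropp, and R.~Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

\bibitem[Chen et~al.(2014)]{clo14}
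Yunmei Chen, G.~Lan, and Y.~Ouyang. Optimal primal-dual methods for a class of saddle point problems. \emph{SIAM J. Optimization}, 24(4), 2014.

\bibitem[Ghadimi and Lan(2013)]{gl13}
S.~Ghadimi and G.~Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: shrinking procedures and optimal algorithms. \emph{SIAM J. Optimization}, 23(4), 2013.

\bibitem[Hendrikx et~al.(2020)]{hen20}
H.~Hendrikx, L.~Xiao, S.~Bubeck, F.~Bach, and L.~Massouli\'e. Statistically preconditioned accelerated gradient method for distributed optimization. In \emph{ICML}, 2020.

\bibitem[Jin et~al.(2025)]{jksw25}
Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

\bibitem[Karmarkar et~al.(2025)]{kos25}
I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.

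\bibitem[Karmarkar et~al.(2026)]{kos26}
I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

\bibitem[Liu et~al.(2023)]{liu23}
Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

\bibitem[Monteiro and Svaiter(2013)]{ms13}
R.~Monteiro and B.~Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optimization}, 23(2), 2013.

\bibitem[Musco and Musco(2015)]{mm15}
C.~Musco and C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In \emph{NIPS}, 2015.

\bibitem[Nemirovski(1992)]{nem92}
A.~Nemirovski. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8(2), 1992.

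\bibitem[Nesterov(2004)]{nes04}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Nesterov(2005)]{nes05}
Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103, 2005.

\bibitem[Ouyang and Gray(2012)]{og12}
H.~Ouyang and A.~Gray. Stochastic smoothing for nonsmooth minimizations: accelerating SGD by exploiting structure. arXiv:1205.4481, 2012. Short version in \emph{ICML}, 2012.

\bibitem[Ouyang and Xu(2021)]{ox21}
Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 185, 2021.

\bibitem[Pinelis(1994)]{pin94}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4), 1994.

\bibitem[Rudi et~al.(2015)]{rcr15}
A.~Rudi, R.~Camoriano, and L.~Rosasco. Less is more: Nystr\"om computational regularization. In \emph{NIPS}, 2015.

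\bibitem[Shamir et~al.(2014)]{ssz14}
O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In \emph{ICML}, 2014.

\bibitem[Wang et~al.(2017)]{wws17}
J.~Wang, W.~Wang, and N.~Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. In \emph{COLT}, 2017.

\bibitem[Xin and Deng(2026)]{xd26}
B.~Xin and Q.~Deng. Optimal first-order methods for a class of structured H\"older-smooth problems. arXiv:2610.21595, 2026.
\end{thebibliography}

\end{document}
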